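# Model selection for mixtures of multilayer stochastic block models on noisy clusterings: linear overfitting and the critical likelihood power

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mimi-SBM of De Santiago, Szafranski and Ambroise aggregates $V$ clusterings of $N$ individuals through their co-membership matrices. It chooses the numbers of clusters and of view components with integrated likelihood criteria. We study the global maximizers of these criteria when the clusterings contain independent label errors at a fixed positive rate. The true structure is fixed, with at least two clusters, and $N,V\to\infty$ with $\log N=o(V)$ and $\log V=o(N)$. Although the model can match the probability of every edge, the criteria select of order $N$ clusters and of order $V$ components. We then raise the likelihood to a power $\eta\le 1$ and determine a sharp threshold $\theta^*$. Selection is consistent when $N\eta$ has a limit in $(0,\theta^*)$, and inconsistent when $\liminf N\eta>\theta^*$. The power $1/N$ is consistent for every noise law in this class, and no power $(1+\varepsilon)/N$ is.

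## 1 Introduction

When several sources describe the same individuals, a convenient strategy is to cluster each source, or *view*, separately and to combine the results afterwards. A clustering can be stored as a graph that links two individuals when they receive the same label. De Santiago et al. (2024) fit to these graphs a mixture of multilayer Stochastic Block Models (SBM), called mimi-SBM. It partitions the individuals into $K$ clusters and the views into $Q$ components. One of their main contributions is a Bayesian procedure for choosing $K$ and $Q$.

Input clusterings contain mistakes. One wrong label alters a whole row of a co-membership matrix, whereas the SBM likelihood counts the entries of that row as independent observations. De Santiago et al. examine model selection and label errors in separate simulations. We ask how far the criteria can be trusted when the errors are present, and how much correction they need.

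**Contribution.** We assume independent label errors with a fixed law of full support, a fixed true structure with at least two clusters, and that each of $N$ and $V$ grows faster than the logarithm of the other. All results concern global maximizers.

1. The exact Integrated Completed Likelihood (ICL), the variational criterion ILvb and the marginal likelihood all select at least $cN$ clusters and $cV$ components, for some $c>0$. This holds however small the error rate is (Theorem 1).
2. With the likelihood raised to the power $\theta/N$, consistency has a sharp threshold $\theta^*$, given by a variational formula (Theorem 2). Consistency holds with the search extended over all $K\le N$ and $Q\le V$.
3. The threshold always exceeds $1$, and its infimum over noise laws is $1$. We compute it in closed form for two clusters with symmetric errors (Theorem 3 and Corollary 4).

**Organization of the paper.** Section 2 reviews related work. Section 3 describes the data and the criteria. Section 4 states the general results, and Section 5 treats two clusters. The proofs are in the appendices.

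## 2 Background

### 2.1 Model selection in block models

**Independent edges.** The ICL of Biernacki et al. (2000) has an exact form for the SBM (Côme and Latouche, 2015), and ILvb is due to Latouche et al. (2012). Wang and Bickel (2017) and Cerqueira and Leonardi (2020) study the consistency of penalized criteria. Arts (2025) treats a fixed number of layers. Cerqueira et al. (2026) prove consistency with a penalty of order $K^3\log N$ and no prior bound on $K$, and complete a step in the earlier proofs. These theorems assume conditionally independent edges, so they do not cover noisy clusterings.

**Dependent edges.** The closest work is that of Saldaña et al. (2017). They observe in simulations that BIC and variational Bayes overestimate $K$ when edges are correlated. They propose a composite likelihood BIC, following Gao and Song (2010), and conjecture its consistency under weak dependence for bounded $K$. For misspecified mixtures with independent observations, Cai et al. (2021) show that the posterior number of components diverges. For noisy clusterings, we determine the order of the overestimation and the exact boundary of consistency for likelihood powers.

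### 2.2 Powers of the likelihood

**Composite likelihoods.** Weighting a pairwise likelihood by $1/(N-1)$ is classical (le Cessie and van Houwelingen, 1994). Pauli et al. (2011) and Ribatet et al. (2012) instead choose a power that calibrates the mean of the likelihood ratio statistic. Section 5 shows that this power can be too large for model selection.

**Information inequalities.** Controlling a tempered posterior by an exponential moment is a standard method (Zhang, 2006; van Erven et al., 2015). Shearer's inequality (Chung et al., 1986), or its dual form (Finner, 1992), supplies this moment at the power $1/(N-1)$. Our main tool is a version with the optimal constant for typical noisy clusterings. Its proof uses the random conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). The constant is a relative of the data processing coefficients of Ahlswede and Gács (1976).

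## 3 Mixture of noisy clusterings

**Latent structures.** The true memberships are deterministic vectors $z^*\in[K^*]^N$ and $w^*\in[Q^*]^V$. Component $s$ has a finite label set $\mathcal X_s$ with at least two elements, and one probability vector $P_{ks}$ on $\mathcal X_s$ for each cluster $k$. View $v$ gives individual $i$ a label $X_{iv}\sim P_{z_i^*w_v^*}$, independently over $(i,v)$.

**Observations.** Let $0\le\delta<1/2$. Given the labels, the entries $A_{ijv}$, $i<j$, are independent, with
$$A_{ijv}\sim\mathcal B\big(g(X_{iv},X_{jv})\big),\qquad g(x,y)=\delta+(1-2\delta)\mathbb 1_{x=y}.$$
For $\delta=0$, the views are exact co-membership matrices. Extend $g$ bilinearly by $g(\nu,\nu')=\sum_{x,y}\nu(x)\nu'(y)g(x,y)$. Each edge then has the same probability as in the mimi-SBM with parameters
$$\alpha^*_{kls}=g(P_{ks},P_{ls}).$$

### 3.1 Assumptions

The quantities $K^*,Q^*,\delta$ and $P_{ks}$ are fixed.

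- $\mathcal A1$: All entries of the $P_{ks}$ are positive.
- $\mathcal A2$: $K^*\ge2$, the slices $\alpha^*_{k\cdot\cdot}$ are distinct, and the slices $\alpha^*_{\cdot\cdot s}$ are distinct.
- $\mathcal A3$: The proportions of the true clusters and components converge to positive limits $\pi_k$ and $\rho_s$.
- $\mathcal A4$: $N,V\to\infty$ and $\epsilon_N:=(\log N/V+\log V/N)^{1/2}\to0$.

In the label-switching experiment of De Santiago et al., each component coarsens the true partition, each label is replaced by another with probability $p$, and $\delta=0.01$. With uniform replacement and $0<p<1/2$, this design satisfies $\mathcal A1$ and $\mathcal A2$ whenever the coarsenings are distinct and jointly separate the clusters.

### 3.2 Integrated criteria

Write $e=(i,j,v)$ with $i<j$. For labelings $z\in[K]^N$ and $w\in[Q]^V$, put $\alpha_e=\alpha_{z_iz_jw_v}$ and $\alpha_e^*=\mathbb EA_e$. The mimi-SBM likelihood, divided by a factor common to all models, is
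$$R(\alpha,z,w)=\prod_e\Big(\frac{\alpha_e}{\alpha_e^*}\Big)^{A_e}\Big(\frac{1-\alpha_e}{1-\alpha_e^*}\Big)^{1-A_e}.$$

We keep the Jeffreys priors of De Santiago et al. Under the prior $\Pi$, the $\alpha_{kls}=\alpha_{lks}$, $k\le l$, are independent $\mathrm{Beta}(1/2,1/2)$ variables. The Dirichlet prior gives a labeling with cluster sizes $n_k$ the mass
$$p_K(z)=\frac{\prod_k(1/2)^{(n_k)}}{(K/2)^{(N)}},$$
where $x^{(n)}$ is the rising factorial. The mass $p_Q(w)$ is defined likewise. For a power $0<\eta\le1$, let
$$J(z,w)=p_K(z)\,p_Q(w)\int R(\alpha,z,w)^\eta\,d\Pi(\alpha),$$
$$\mathrm{ICL}(K,Q)=\max_{z,w}\log J(z,w),\qquad \mathrm{Ev}(K,Q)=\log\sum_{z,w}J(z,w).$$

An *integrated criterion* is any function $\mathcal C$ with $\mathrm{ICL}\le\mathcal C\le\mathrm{Ev}$. The optimized mean-field bound ILvb is one of them. It is at most $\mathrm{Ev}$, and it reaches $\log J(z,w)$ with a point mass at $(z,w)$, because the posterior of the parameters then factorizes. The original criteria have $\eta=1$.

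We denote by $(\hat K,\hat Q)$ any maximizer over $1\le K\le N$ and $1\le Q\le V$. We write "w.h.p." for "with probability tending to one".

## 4 Model selection

### 4.1 Overfitting of the original criteria

**Theorem 1.** *Assume $\mathcal A1$–$\mathcal A4$ and let $\eta=1$. There are constants $c,C>0$ such that the following hold for every integrated criterion.*

*(a) W.h.p., $\hat K\ge cN$ and $\hat Q\ge cV$.*

*(b) Let $\kappa_N\ge1$ satisfy $\kappa_N\epsilon_N\to0$. Subtract from the criterion a penalty lying between two fixed positive multiples of $\kappa_NK^2Q$. Then w.h.p. $cN/\kappa_N\le\hat K\le CN/\kappa_N$ and $\hat Q\ge cV$, where the constants also depend on these multiples.*

**Proof.** See Appendix B. ∎

The approximate ICL of De Santiago et al. subtracts such a penalty from ILvb, with $\kappa_N=\log(NV)$. If $V$ grows as a power of $N$, it therefore selects of order $N/\log N$ clusters and of order $V$ components.

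### 4.2 The critical power

Two constants are attached to each component $s$. The first measures the gain from dividing its views according to their label frequencies:
$$\lambda_s=\max_{h\ne0}\frac{\sum_{k,l}\pi_k\pi_l\,\big(g(h_k,P_{ls})+g(P_{ks},h_l)\big)^2\big/\big(\alpha^*_{kls}(1-\alpha^*_{kls})\big)}{2\sum_k\pi_k\sum_xh_k(x)^2/P_{ks}(x)}.$$
Here each $h_k$ is a vector on $\mathcal X_s$ whose entries sum to zero.

The second measures the gain from dividing the individuals according to their errors. A *splitting* is a random pair $(Z,\nu)$ with finitely many values, where $Z\sim\pi$ and $\nu$ is a probability vector on $\mathcal X_s$ with $\mathbb E[\nu\mid Z]=P_{Zs}$. Let $(Z',\nu')$ be an independent copy. Write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{kl}(a,b)=\mathrm{KL}(\mathcal B(a)\|\mathcal B(b))$. Set
$$\gamma_s=\sup\frac{\mathbb E\,\mathrm{kl}\big(g(\nu,\nu'),\alpha^*_{ZZ's}\big)}{2\,\mathbb E\,\mathrm{KL}(\nu\|P_{Zs})},$$
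the supremum being over splittings with a positive denominator. Finally, let
$$\Lambda=\max_s\max(\lambda_s,\gamma_s),\qquad\theta^*=1/\Lambda.$$

**Theorem 2.** *Assume $\mathcal A1$–$\mathcal A4$. Then $1<\theta^*<\infty$, and the following hold for every integrated criterion with power $\eta=\eta_N\in(0,1]$.*

*(a) If $N\eta\to\theta\in(0,\theta^*)$, then w.h.p. $(\hat K,\hat Q)=(K^*,Q^*)$. Moreover, w.h.p. the labelings that maximize $J$ over all models define the true partitions.*

*(b) If $\liminf N\eta>\theta^*$, there is a fixed pair $(K,Q)$ such that w.h.p. $\mathcal C(K,Q)>\mathcal C(K^*,Q^*)$.*

**Proof.** Appendix C bounds $\theta^*$ and proves the entropy inequality. Appendices D and E prove (a) and (b). ∎

By (b), the failure also occurs on every sufficiently large fixed grid of candidates.

## 5 Label-switching with two clusters

Let $K^*=2$, $Q^*=1$ and $\delta=0$. Each view reports the wrong cluster with probability $p\in(0,1/2)$, so that $P_{11}=(1-p,p)$ and $P_{21}=(p,1-p)$. Write $H_2$ for the binary entropy.

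**Theorem 3.** *For any positive cluster proportions,*
$$\theta^*=\min\left\{\frac{1+(1-2p)^2}{2(1-2p)^2},\ \frac{2H_2(p)}{H_2(2p(1-p))}\right\}.$$
*The two terms are $1/\lambda_1$ and $1/\gamma_1$.*

**Proof.** See Appendix F. ∎

Both terms matter. At $p=0.1$ the first gives $\theta^*=41/32$, and at $p=0.3$ the second gives $\theta^*\approx1.80$. Since $\theta^*\to1$ as $p\to0$, Theorems 2 and 3 yield the best power that does not depend on the noise.

**Corollary 4.** *With $\eta=1/N$, every integrated criterion is consistent under $\mathcal A1$–$\mathcal A4$. For each $\varepsilon>0$, there is a model satisfying these assumptions in which every integrated criterion with $\eta=(1+\varepsilon)/N$ selects a wrong pair w.h.p.*

**Magnitude adjustment.** The power used by Pauli et al. and Ribatet et al. is the number of parameters divided by $\mathrm{tr}(\mathbf H^{-1}\mathbf J)$, where $\mathbf H$ and $\mathbf J$ are the sensitivity and variability matrices. Evaluate it at the true partition, with cluster sizes $n_1,n_2$. Two entries of a block that share an individual and a view have correlation $\lambda_1/2$. The trace is thus asymptotic to $(2n_1+2n_2+N)\lambda_1/2$. With three parameters, $N\eta\to2/\lambda_1\ge2\theta^*$, so this choice is inconsistent for every $p$.

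## Conclusion

Under $\mathcal A1$–$\mathcal A4$, label errors make the exact ICL and ILvb select models of linear size in both dimensions. Raising the likelihood to the power $1/N$ restores consistency, and its constant cannot be increased uniformly over noise laws. In the variational updates, this change only multiplies the edge terms by $1/N$.

We have not treated the critical case $N\eta\to\theta^*$, vanishing error rates, or the local optima reached by variational EM.

## References

- Ahlswede, R. and Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.* 4.
- Arts, L. (2025). Consistent model selection in a collection of stochastic block models. arXiv:2502.03848.
- Biernacki, C., Celeux, G. and Govaert, G. (2000). Assessing a mixture model for clustering with the integrated completed likelihood. *IEEE Trans. PAMI* 22.
- Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. *ICML*.
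- Cerqueira, A. and Leonardi, F. (2020). Estimation of the number of communities in the stochastic block model. *IEEE Trans. Inf. Theory* 66.
- Cerqueira, A., Leonardi, F. and Matias, C. (2026). Sharp penalization for stochastic block model order estimation. arXiv:2612.10641.
- Chung, F., Graham, R., Frankl, P. and Shearer, J. (1986). Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A* 43.
- Côme, E. and Latouche, P. (2015). Model selection and clustering in stochastic block models based on the exact integrated complete data likelihood. *Stat. Modelling* 15.
- Cover, T. and Thomas, J. (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- De Santiago, K., Szafranski, M. and Ambroise, C. (2024). Mixture of multilayer stochastic block models for multiview clustering. arXiv:2401.04682.
- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.
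- Gao, X. and Song, P. (2010). Composite likelihood Bayesian information criteria for model selection in high-dimensional data. *JASA* 105.
- Latouche, P., Birmelé, E. and Ambroise, C. (2012). Variational Bayesian inference and complexity control for stochastic block models. *Stat. Modelling* 12.
- le Cessie, S. and van Houwelingen, J. (1994). Logistic regression for correlated binary data. *Appl. Statist.* 43.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Pauli, F., Racugno, W. and Ventura, L. (2011). Bayesian composite marginal likelihoods. *Statist. Sinica* 21.
- Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Ribatet, M., Cooley, D. and Davison, A. (2012). Bayesian inference from composite likelihoods, with an application to spatial extremes. *Statist. Sinica* 22.
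- Saldaña, D. F., Yu, Y. and Feng, Y. (2017). How many communities are there? *J. Comput. Graph. Statist.* 26.
- van Erven, T., Grünwald, P., Mehta, N., Reid, M. and Williamson, R. (2015). Fast rates in statistical and online learning. *JMLR* 16.
- Wang, Y. X. R. and Bickel, P. (2017). Likelihood-based model selection for stochastic block models. *Ann. Statist.* 45.
- Willems, F., Shtarkov, Y. and Tjalkens, T. (1995). The context-tree weighting method: basic properties. *IEEE Trans. Inf. Theory* 41.
- Wyner, A. and Ziv, J. (1973). A theorem on the entropy of certain binary sequences and applications I. *IEEE Trans. Inf. Theory* 19.
- Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34.

## Appendix A. Notation and standard bounds

The constants $c,C>0$ do not depend on $N$, $V$ or the candidate model, and may change between lines. By $\mathcal A4$, $\log(NV)=o(\min(N,V))$. We put $p^*=p_{K^*}(z^*)p_{Q^*}(w^*)$ and $d=Q^*K^*(K^*+1)/2$.

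A *block* $B$ of $(z,w)$ is the set of entries sharing a parameter $\alpha_{kls}$. Empty blocks are ignored. A block has size $n_B$ and mean $\bar A_B$. The pair $(z,w)$ is *pure* if both partitions refine the true ones. Let $\ell(z,w)=\sup_\alpha\log R$. For a pure pair,
$$\ell(z,w)=\sum_Bn_B\,\mathrm{kl}(\bar A_B,\alpha_B^*).\tag{1}$$

The Jeffreys integral of a Bernoulli likelihood with $n\ge1$ observations is at least its maximum divided by $2\sqrt n$ (Willems et al., 1995). Since $x^\eta\ge x$ on $[0,1]$, every pair satisfies
$$\eta\ell-\sum_B\log(2\sqrt{n_B})\le\log\int R^\eta d\Pi\le\eta\ell.\tag{2}$$
Let $H(z)$ be the entropy of the cluster proportions. For fixed $K$, Stirling's formula gives, uniformly in $z$,
$$\log p_K(z)=-NH(z)+O(\log N).\tag{3}$$

Fix a compact interval $I\subset(0,1)$ with all the $\alpha^*_{kls}$ in its interior. On $[0,1]\times I$ we have $\mathrm{kl}(a,b)=(a-b)^2\psi(a,b)$, with $\psi\ge2$ continuous. Hence, for each $t>0$,
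$$\mathrm{kl}(a,\alpha)\le(1+t)\,\mathrm{kl}(b,\alpha)+C_t(a-b)^2\qquad(a,b\in[0,1],\ \alpha\in I).\tag{4}$$
Indeed, the first term suffices when $|a-b|$ is at most a small multiple of $|b-\alpha|$, and the second suffices otherwise.

## Appendix B. Overfitting of the original criteria

For a pure pair let $S=\sum_Bn_B(\bar A_B-\alpha_B^*)^2$. By (1), $2S\le\ell\le CS$.

**Proposition 5 (Concentration of $S$).** *W.h.p., $|S-\mathbb ES|\le3\epsilon_NN^2V$ for all pure pairs simultaneously.*

**Proof.** The data are a function of the independent labels and of independent $\mathcal B(\delta)$ edge flips. Changing one entry changes $S$ by at most $2$, so changing one label changes it by at most $2N$. The squares of these bounds sum to at most $6N^3V$. By McDiarmid's inequality, a given pair fails with probability at most
$$2\exp(-3\epsilon_N^2NV)=2(N^NV^V)^{-3}.$$
There are at most $N^NV^V$ pairs of partitions. ∎

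**Proof of Theorem 1.** We work on this event. In case (a), set $\kappa_N=1$ and $\mathrm{pen}=0$.

*Upper bound.* In a block between clusters of sizes $n$ and $n'$, each entry is correlated with at most $n+n'$ entries. The block thus contributes at most $(n+n')/4$ to $\mathbb ES$, and $\mathbb ES\le NKQ$.

Intersecting any pair with the true partitions makes it pure. This does not decrease $\ell$, and it multiplies $KQ$ by at most $K^*Q^*$. Therefore, for all $K$ and $Q$,
$$\mathrm{Ev}(K,Q)\le\max_{z,w}\ell(z,w)\le C(NKQ+\epsilon_NN^2V).\tag{5}$$

*Lower bound.* Let $r=\lceil r_0\kappa_N\rceil=o(N)$, with $r_0$ a large constant. Cut each true cluster into groups of between $r$ and $2r$ individuals, and give every view its own component.

By $\mathcal A2$, some $P_{ls}$ is not uniform. Hence $g(X,P_{ls})=\delta+(1-2\delta)P_{ls}(X)$ has variance $\zeta>0$ when $X\sim P_{ls}$. Take distinct groups $G,G'$ in cluster $l$ and a view $v$ in component $s$. Given the labels in $G$, the sum over their block has expectation $|G'|\sum_{i\in G}g(X_{iv},P_{ls})$. The variance of the sum is therefore at least $|G'|^2|G|\zeta$, and the block contributes at least $r\zeta$ to $\mathbb ES$.

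There are at least $c(N/r)^2V$ such blocks, and at most $(N/r)^2V$ blocks altogether. Also $p_K(z)\ge(3N)^{-N}$ and $p_Q(w)\ge(3V)^{-V}$. By (2),
$$\log J-\mathrm{pen}\ge N^2V\Big(\frac cr-C\,\frac{\log(4r)+\kappa_N}{r^2}-C\epsilon_N\Big)\ge\frac{c'N^2V}{\kappa_N}$$
for $r_0$ large and then $N$ large.

Comparison with (5) gives
$$CN\hat K\hat Q-\mathrm{pen}(\hat K,\hat Q)\ge\frac{c'N^2V}{2\kappa_N}.$$
Thus $\hat K\hat Q\ge cNV/\kappa_N$. In case (b), positivity of the left side gives $\hat K\le CN/\kappa_N$. In case (a), $\hat K\le N$. Together with $\hat Q\le V$, these inequalities prove both statements. ∎

## Appendix C. The entropy inequality

### C.1 Range of the threshold

**Proposition 6 (Range of $\Lambda$).** *We have $0<\Lambda<1$.*

**Proof.** Taking for $\nu$ the point mass at $X\sim P_{Zs}$ shows that $\gamma_s>0$. Let $\varrho$ be the supremum of
$$\frac{\mathrm{kl}(g(\nu,\nu'),\alpha^*_{kls})}{\mathrm{KL}(\nu\|P_{ks})+\mathrm{KL}(\nu'\|P_{ls})}$$
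over $k,l,s$ and $(\nu,\nu')\ne(P_{ks},P_{ls})$. Averaging gives $\gamma_s\le\varrho$. A second-order expansion followed by averaging gives $\lambda_s\le\varrho$. Edge flips can only decrease the numerator, so it suffices to prove $\varrho<1$ for $\delta=0$.

By data processing, the ratio is at most $1$. Equality requires the density $f(x)f'(y)$ of $\nu\otimes\nu'$ relative to $P_{ks}\otimes P_{ls}$ to take one value $a$ on the diagonal and one value $b$ off it. A $2\times2$ minor then gives $a^2=b^2$. The density would be constant, which is excluded.

As $(\nu,\nu')\to(P_{ks},P_{ls})$, the limit points of the ratio have the form
$$\frac{\mathrm{Var}\,\mathbb E[u(X)+u'(X')\mid\mathbb 1_{X=X'}]}{\mathrm{Var}(u(X)+u'(X'))},$$
where $(X,X')\sim P_{ks}\otimes P_{ls}$ and $u,u'$ are centered and not both zero. This equals $1$ only if $u(x)+u'(y)$ takes one value $a$ on the diagonal and one value $b$ off it. Then $2a=2b$, which is again excluded. Compactness gives $\varrho<1$. ∎

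### C.2 Product laws

In Sections C.2 and C.3 we consider one view and omit $s$ and $v$. Distances between probability vectors are $\ell^1$ distances, written $|\cdot|$.

**Proposition 7 (Product laws).** *For each $\Lambda'>\Lambda$ there is $\tau>0$ such that the following holds for large $N$. If the average of the probability vectors $\nu_1,\dots,\nu_N$ over each true cluster $k$ is within $\tau$ of $P_k$, then*
$$\sum_{i<j}\mathrm{kl}(g(\nu_i,\nu_j),\alpha^*_{z_i^*z_j^*})\le\Lambda'N\sum_i\mathrm{KL}(\nu_i\|P_{z_i^*}).$$

**Proof.** Here $o(1)$ refers to $\tau\to0$ and $N\to\infty$, uniformly in the $\nu_i$. Draw $Z\sim\pi$, then $i$ uniformly in cluster $Z$, and put $\nu=\nu_i$. Let
$$G=\mathbb E\,\mathrm{kl}(g(\nu,\nu'),\alpha^*_{ZZ'}),\qquad D=\mathbb E\,\mathrm{KL}(\nu\|P_Z).$$
All terms are nonnegative, so by $\mathcal A3$ it suffices to show $G\le2(\Lambda+o(1))D$.

Let $\bar P_k=\mathbb E[\nu\mid Z=k]$ and $\bar\alpha_{kl}=g(\bar P_k,\bar P_l)$. Expanding the logarithms gives $G=G_1+G_2$ and $D=D_1+D_2$, where
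$$G_1=\mathbb E\,\mathrm{kl}(g(\nu,\nu'),\bar\alpha_{ZZ'}),\qquad G_2=\mathbb E\,\mathrm{kl}(\bar\alpha_{ZZ'},\alpha^*_{ZZ'}),$$
$$D_1=\mathbb E\,\mathrm{KL}(\nu\|\bar P_Z),\qquad D_2=\mathbb E\,\mathrm{KL}(\bar P_Z\|P_Z).$$
A second-order expansion in $h_k=\bar P_k-P_k$ gives $G_2\le2(\lambda+o(1))D_2$.

Choose $t=o(1)$ with $P_k\ge(1-t)\bar P_k$ for all $k$. Then $\tilde\nu=P_Z+(1-t)(\nu-\bar P_Z)$ defines a splitting. Joint convexity gives $\mathbb E\,\mathrm{KL}(\tilde\nu\|P_Z)\le D_1$.

Put $\xi=|\nu-\bar P_Z|+|\nu'-\bar P_{Z'}|$. By bilinearity, $g(\nu,\nu')-\bar\alpha_{ZZ'}$ and $g(\tilde\nu,\tilde\nu')-\alpha^*_{ZZ'}$ are both $O(\xi)$ and differ by $o(1)\xi$. By uniform continuity of $\psi$, the two corresponding divergences differ by $o(1)\xi^2$. Pinsker's inequality gives $\mathbb E\xi^2\le CD_1$. Hence $G_1\le2(\gamma+o(1))D_1$. ∎

### C.3 Arbitrary laws

Let $\mathbb P$ be the law of the labels and edges of one view. Call the view *typical* if its empirical label distribution on each true cluster $k$ is within $\tau/2$ of $P_k$.

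**Proposition 8 (Entropy inequality).** *For each $\Lambda''>\Lambda$ there is $\tau>0$ such that, for large $N$, every law $\mu\ll\mathbb P$ carried by typical views satisfies*
$$F:=\sum_{i<j}\mathrm{kl}\big(\mu(A_{ij}=1),\alpha^*_{z_i^*z_j^*}\big)\le\Lambda''N\,\mathrm{KL}(\mu\|\mathbb P).$$

**Proof.** Fix $\Lambda'\in(\Lambda,\Lambda'')$ and take $\tau$ from Proposition 7. Put $D=\mathrm{KL}(\mu\|\mathbb P)$ and $T=\lfloor\sqrt N\rfloor$. Independently of the view, draw a uniform ordering $i_1,\dots,i_N$ and a uniform $m\in\{0,\dots,T-1\}$. Let $U=\{i_1,\dots,i_m\}$. Expectations below are over $\mu$ and these choices.

Let $\nu_i$ be the law of $X_i$ given $X_U$ under $\mu$ for $i\notin U$, and let $\nu_i=P_{z_i^*}$ for $i\in U$. Their cluster averages are within $\tau/2+O(T/N)$ of the $P_k$, so Proposition 7 applies. The labels are independent under $\mathbb P$. The chain rule and superadditivity of divergence therefore give, for any fixed set $U$,
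$$\mathbb E_\mu\sum_i\mathrm{KL}(\nu_i\|P_{z_i^*})\le D.\tag{6}$$

Let $\phi_n$ be the expected divergence of the law of $X_{i_N}$ given $X_{i_1},\dots,X_{i_n}$ from $P_{z^*_{i_N}}$. By (6), $\phi_T\le D/(N-T)$. The increment $\phi_{n+1}-\phi_n$ is the average conditional mutual information between $X_{i_N}$ and $X_{i_{n+1}}$. Telescoping yields
$$\mathbb E\sum_{i<j;\ i,j\notin U}I_\mu(X_i;X_j\mid X_U)\le\frac{N^2}2\cdot\frac{\phi_T}T\le\frac{ND}T.\tag{7}$$

Set $a_{ij}=\mu(A_{ij}=1\mid X_U)$ and $b_{ij}=\mathbb E_\mu[g(X_i,X_j)\mid X_U]$. For $i,j\notin U$, Pinsker's inequality gives
$$\mathbb E_\mu(b_{ij}-g(\nu_i,\nu_j))^2\le\tfrac12I_\mu(X_i;X_j\mid X_U).$$
The edges are independent given $X$ under $\mathbb P$. Jensen's inequality, Pinsker's inequality and superadditivity thus give
$$\mathbb E\sum_{i<j}(a_{ij}-b_{ij})^2\le\mathbb E\sum_{i<j}\big(\mu(A_{ij}=1\mid X)-g(X_i,X_j)\big)^2\le D/2.$$
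With (7), the expected sum of $(a_{ij}-g(\nu_i,\nu_j))^2$ over pairs outside $U$ is at most $(1+N/T)D$.

A given pair avoids $U$ with probability at least $1-2T/N$. Convexity, (4), Proposition 7 and (6) now give
$$(1-2T/N)F\le\mathbb E\sum_{i<j;\ i,j\notin U}\mathrm{kl}(a_{ij},\alpha^*_{z_i^*z_j^*})\le\big((1+t)\Lambda'N+C_t(1+N/T)\big)D.$$
Choose $t$ with $(1+t)\Lambda'<\Lambda''$, and then $N$ large. ∎

## Appendix D. Consistency below the threshold

Let $N\eta\to\theta\in(0,\theta^*)$ and fix $\Lambda''\in(\Lambda,1/\theta)$. Let $\mathcal T$ be the event that all views are typical. By Hoeffding's inequality, $\mathbb P(\mathcal T^c)\le CVe^{-cN}\to0$.

### D.1 One pair of labelings

The *impurity* of $z$ is the least Hamming distance between $f\circ z$ and $z^*$ over maps $f:[K]\to[K^*]$. The impurity of $w$ is defined likewise.

**Proposition 9 (Integrated moment).** *If $z$ and $w$ have impurities $a$ and $b$, then for large $N$,*
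$$\mathbb E\Big[\mathbb 1_{\mathcal T}\int R^\eta d\Pi\Big]\le e^{-c(Va+Nb)}\,\Omega(z,w),\qquad\Omega(z,w):=\prod_B(1+cn_B/N)^{-1/2}.$$

**Proof.** Let $L_e(\beta)$ be the likelihood ratio of $\mathcal B(\beta)$ to $\mathcal B(\alpha_e^*)$ at $A_e$. For one view and any numbers $\beta_e\in(0,1)$, put $f=\sum_e\log L_e(\beta_e)/(\Lambda''N)$. Let $\mu$ have density proportional to $\mathbb 1_{\rm typical}\,e^f$. Then
$$\log\mathbb E[\mathbb 1_{\rm typical}\,e^f]=\mathbb E_\mu f-\mathrm{KL}(\mu\|\mathbb P)\le0.\tag{8}$$
The inequality follows from Proposition 8 and $\mathbb E_\mu\log L_e(\beta_e)\le\mathrm{kl}(\mu(A_e=1),\alpha_e^*)$.

Let $u=\Lambda''N\eta$, which has a limit in $(0,1)$. We can write $L_e(\alpha_e)^u=m_eL_e(\beta_e)$, where $m_e=\mathbb EL_e(\alpha_e)^u$ and $\beta_e=\alpha_e^u(\alpha_e^*)^{1-u}/m_e$. By Pinsker's inequality,
$$-\log m_e=u\,\mathrm{kl}(\beta_e,\alpha_e)+(1-u)\,\mathrm{kl}(\beta_e,\alpha_e^*)\ge2u(1-u)(\alpha_e-\alpha_e^*)^2.$$
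The views are independent, so (8) gives
$$\mathbb E[\mathbb 1_{\mathcal T}R^\eta]\le e^{-c\Delta/N},\qquad\Delta=\sum_e(\alpha_e-\alpha_e^*)^2.\tag{9}$$

We bound $\Delta$ in two ways. First, take a maximal family of disjoint pairs of individuals with equal fitted labels and different true labels. It has at least $a/2$ pairs, because the unmatched members of each fitted cluster share one true label. Within a pair, the fitted rows agree, while by $\mathcal A2$ the true rows differ by at least $c$ in $cNV$ positions. Each entry is counted at most twice, so $\Delta\ge cNVa$. The same argument for views gives $\Delta\ge cN^2b$.

Second, $\Delta\ge\sum_Bn_B(\alpha_B-\bar\alpha_B)^2$, where $\bar\alpha_B\in I$ is the average of $\alpha_e^*$ over $B$. Uniformly for $\bar\alpha\in I$, the Jeffreys integral of $e^{-t(\alpha-\bar\alpha)^2}$ is at most $1-t/16$ for $t\le1$, and at most $\min(15/16,Ct^{-1/2})$ for $t\ge1$. It is thus at most $(1+ct)^{-1/2}$ for all $t\ge0$.

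Apply each lower bound on $\Delta$ to half of the exponent in (9), and integrate. ∎

**Proposition 10 (Bounds on $\Omega$).** *Suppose that $(z,w)$ has $k$ nonempty clusters and $q$ nonempty components. There is a sequence $\omega\to\infty$ such that $\Omega\le\omega^{-2(k+q)}$. For pure pairs and large $N$,*
$$\Omega\le C\Big(\frac{K^2Q}{NV}\Big)^{d/2}\omega^{-(k-K^*)-(q-Q^*)}.$$

**Proof.** The blocks involving a given nonempty cluster contain at least $(N-1)V$ entries. Those involving a given nonempty component contain at least $\binom N2$. Each block involves at most two clusters and one component, and $\prod(1+x_B)\ge1+\sum x_B$. So, for any family of $n$ nonempty clusters or components, the blocks involving them contribute at most $(c\min(N,V))^{-n/6}$ to $\Omega$. Taking $\omega=(c\min(N,V))^{1/12}$ proves the first bound.

For a pure pair, select a largest fitted class within each true cluster and each true component. If no selected cluster is a singleton, the selected classes define $d$ blocks with $n_B\ge cN^2V/(K^2Q)$. Apply the preceding estimate to the unselected classes, whose blocks are different from these.

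If some selected cluster is a singleton, then $k\ge cN$. The first bound then suffices, since $\omega^{-cN}\le(NV)^{-d/2}$. ∎

### D.2 Summation over all models

**Proposition 11 (Prior mass).** *The labelings in $[K]^N$ with $k$ nonempty clusters and impurity $a$ have total $p_K$-mass at most*
$$p_{K^*}(z^*)\binom Kk(1+2N/K)^{-(K-k)/2}\,C^kN^{Ca}.$$
*The analogous bound holds for views.*

**Proof.** Choose the $k$ occupied labels and identify them with $[k]$. Then
$$\frac{p_K(z)}{p_k(z)}=\prod_{i=0}^{N-1}\Big(1-\frac{K-k}{K+2i}\Big)\le(1+2N/K)^{-(K-k)/2}.$$
There are $(K^*)^k$ maps $f:[k]\to[K^*]$, and at most $(K^*N)^a$ vectors $y$ at distance $a$ from $z^*$. It remains to bound the $p_k$-probability that $f\circ z=y$. Under $p_k$, the sequence $f\circ z$ is a mixture of i.i.d. sequences.

If $a=0$, then $f$ must be onto. The mixing law is Dirichlet with parameters $m_j/2$, where $m_j=|f^{-1}(j)|\ge1$. Its density relative to the Jeffreys law is at most $C\,\Gamma(k/2)/\prod_j\Gamma(m_j/2)\le C^k$. The probability is therefore at most $C^kp_{K^*}(z^*)$.

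If $a\ge1$, the probability is at most $e^{-NH(y)}$. Changing one coordinate changes $NH$ by at most $C\log N$. By (3), $e^{-NH(y)}\le N^{Ca}p_{K^*}(z^*)$. ∎

**Proof of Theorem 2(a).** For $1\le k\le K\le N$, put
$$u_N(K,k)=K^d\binom Kk(1+2N/K)^{-(K-k)/2}\,C^k\omega^{-(k-K^*)_+}.$$
Once $\omega\ge10C$, this is at most $C'K^d\binom Kk3^{-(K-k)/2}10^{-k}$. This bound is summable over all $(K,k)$, since $3^{-1/2}+1/10<1$. Moreover, $u_N(K,k)\to0$ whenever $K>K^*$ and $k\ge K^*$. The same statements hold for views.

Now combine Propositions 9–11. The impure pairs of all models satisfy
$$\mathbb E\Big[\mathbb 1_{\mathcal T}\sum J\Big]\le Cp^*\sum_{(a,b)\ne(0,0)}(N^Ce^{-cV})^a(V^Ce^{-cN})^b=o\big(p^*(NV)^{-d/2}\big).$$
Pure pairs have $k\ge K^*$ and $q\ge Q^*$. By dominated convergence, those with $(K,Q)\ne(K^*,Q^*)$ also contribute $o(p^*(NV)^{-d/2})$. The remaining pairs are the relabelings of $(z^*,w^*)$, which contribute $O(p^*(NV)^{-d/2})$.

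It remains to bound $J(z^*,w^*)$ from below. In each true block, the log-likelihood ratio vanishes at $\alpha_B^*$ and has second derivative at least $-Cn_B$ on $I$. On one side of $\alpha_B^*$ its linear term is nonnegative. On an interval of length $(NV)^{-1/2}$ on that side, $\eta$ times the log-likelihood ratio is thus at least $-C$. Hence, for all data,
$$J(z^*,w^*)\ge cp^*(NV)^{-d/2}.$$

By Markov's inequality, all pairs other than the relabelings in the true model have total weight $o_P(J(z^*,w^*))$. In particular, w.h.p. $\mathrm{Ev}(K,Q)<\mathrm{ICL}(K^*,Q^*)$ for all other $(K,Q)$. Both assertions follow. ∎

## Appendix E. Inconsistency above the threshold

Write $\theta_N=N\eta$, and fix $\theta_0$ with $\theta^*<\theta_0<\liminf\theta_N$.

### E.1 The true model

**Proposition 12 (Evidence of the true model).** *W.h.p., $\mathrm{Ev}(K^*,Q^*)\le\log p^*+C\theta_N\log(NV)$.*

**Proof.** Appendix D applies to the power $1/N$, because $\theta^*>1$. It shows that, at this power, $\mathrm{Ev}(K^*,Q^*)\le\log p^*$ w.h.p.

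At most $CN^{Ca}$ labelings in $[K^*]^N$ have impurity $a$. Indeed, if a minimizing map $f$ is bijective, the labeling is determined by $f$ and $f\circ z$. Otherwise $a\ge cN$, and the total count $(K^*)^N$ suffices. The same holds for views.

By Proposition 9, the sum of $\mathbb E[\mathbb 1_{\mathcal T}\int R^{1/N}d\Pi]$ over all pairs of this model is therefore bounded. So w.h.p. each integral is at most $NV$, and (2) gives $\ell(z,w)\le CN\log(NV)$ for all these pairs. Consequently $R^\eta\le R^{1/N}e^{C\theta_N\log(NV)}$, which proves the claim. ∎

To prove Theorem 2(b), we construct a data-dependent pair $(z,w)$ in a fixed model such that
$$\ell(z,w)\ge NM(G-o_P(1)),\qquad\log\frac{p_K(z)p_Q(w)}{p^*}\ge-M(E+o_P(1)).\tag{10}$$
Here $M$ is $N$ or $V$, and $G,E$ are constants with $\theta_0G>E\ge0$. Since $\log(NV)=o(M)$, inequality (2) and Proposition 12 then give
$$\mathrm{ICL}(K,Q)-\mathrm{Ev}(K^*,Q^*)\ge\theta_NM\,(G-E/\theta_0-o_P(1)),$$
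which is positive w.h.p.

Some component $s$ satisfies $\theta_0\lambda_s>1$ or $\theta_0\gamma_s>1$. We treat the two cases in turn, writing $P_k=P_{ks}$.

### E.2 Dividing a component

Suppose that $\theta_0\lambda_s>1$. Take a maximizer $h$, normalized by $\sum_k\pi_k\sum_xh_k(x)^2/P_k(x)=1$. Put $b_{kl}=g(h_k,P_l)+g(P_k,h_l)$. For each view $v$ of component $s$, define
$$T_v=N^{-1/2}\sum_i\frac{h_{z_i^*}(X_{iv})}{P_{z_i^*}(X_{iv})},\qquad Y_{klv}=\sqrt N\,(\bar A_{klv}-\alpha^*_{kls}),$$
where $\bar A_{klv}$ is the edge density between true clusters $k$ and $l$ in that view.

These vectors are i.i.d. over $v$ and have bounded second moments. By the Hoeffding decomposition, $Y_{klv}$ is a sum of independent functions of single labels, plus a remainder of variance $O(1/N)$. The central limit theorem gives a centered Gaussian limit $(T,Y)$, with $\mathrm{Var}\,T=1$ and $\mathrm{Cov}(T,Y_{kl})=b_{kl}$.

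Fix $t>0$, and let $q=\mathbb P(T>t)$ and $m=\mathbb E[T\mid T>t]\ge t$. Keep $z=z^*$ and move the views with $T_v>t$ to a new component. By uniform integrability and Chebyshev's inequality, this component has $(\rho_sq+o_P(1))V$ views, and its block means are
$$\alpha^*_{kls}+N^{-1/2}(mb_{kl}+o_P(1)).$$
Expanding (1), these blocks contribute
$$\rho_sqV\,\frac{N^2}2\sum_{k,l}\frac{\pi_k\pi_l\,m^2b_{kl}^2}{2N\alpha^*_{kls}(1-\alpha^*_{kls})}+o_P(NV)=NV\Big(\frac{\rho_sq\lambda_sm^2}2+o_P(1)\Big).$$
The other blocks contribute nonnegative terms.

By (3), condition (10) holds with $M=V$, $G=\rho_sq\lambda_st^2/2$ and $E=\rho_sH_2(q)$. As $t\to\infty$, $H_2(q)\sim qt^2/2$. Hence $\theta_0G>E$ for a large fixed $t$.

### E.3 Dividing the clusters

Suppose that $\theta_0\gamma_s>1$. Choose a splitting with $\theta_0G_0>D_0$, where
$$G_0=\tfrac12\mathbb E\,\mathrm{kl}(g(\nu,\nu'),\alpha^*_{ZZ's}),\qquad D_0=\mathbb E\,\mathrm{KL}(\nu\|P_Z).$$
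After mixing $\nu$ slightly with $P_Z$, we may assume that its entries are positive. Draw $X\sim\nu$ and let $I_k=I(\nu;X\mid Z=k)$, so that $D_0=\sum_k\pi_kI_k$.

We use the covering lemma of rate-distortion theory (Cover and Thomas, 2006, Section 10.6) in the following form. Let $(U,X)$ take finitely many values and let $t>0$. For all large $m$, there is a map $\phi$ from $X$-sequences to $U$-sequences of length $m$, with at most $e^{m(I(U;X)+t)}$ outputs. For i.i.d. input $X^m$, the expected joint empirical distribution of $(\phi(X^m),X^m)$ is within $t$ of the law of $(U,X)$.

Apply this with $U=\nu$ given $Z=k$, and fix $m$ views of component $s$. For each individual independently, shift its $m$ labels cyclically by a uniform amount, apply the map of its true cluster, and undo the shift. This produces vectors $\nu_{iv}$. For each of the $m$ views, the law of $(\nu_{iv},X_{iv})$ is within $t$ of the law of $(\nu,X)$ given $Z=z_i^*$. In cluster $k$, there are at most $me^{m(I_k+t)}$ possible outputs. The auxiliary randomness is harmless, because ICL maximizes over all labelings.

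Label each individual by its true cluster and its output, and give each of the $m$ views its own component. Use the edge probabilities $g(\nu_{iv},\nu_{jv})$ in these views and $\alpha_e^*$ elsewhere. These probabilities are constant on blocks.

The log-likelihood ratio of an entry is bounded, uniformly in $t$ and $m$. Under the exact splitting law, its mean is $2G_0$. The law of large numbers over individuals gives
$$\ell(z,w)\ge N^2m\,(G_0-Ct-o_P(1)).$$
The extra prior cost of $w$ is $O(\log V)=o(N)$. By (3), condition (10) holds with
$$M=N,\qquad G=m(G_0-Ct),\qquad E=m(D_0+t)+\log m.$$
Taking $t$ small and then $m$ large gives $\theta_0G>E$. This completes the proof of Theorem 2(b). ∎

## Appendix F. The threshold for two clusters

Up to a flip determined by $z^*$, the entry $A_{ijv}$ is the sum modulo $2$ of two error indicators. Write $a*b=a(1-b)+b(1-a)$, $u=1-2p$ and $p_2=p*p=2p(1-p)$.

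**Value of $\lambda_1$.** If $h_k$ changes the error probability in cluster $k$ by $b_k$, the ratio defining $\lambda_1$ is
$$\frac{u^2p(1-p)}{p_2(1-p_2)}\cdot\frac{\sum_{k,l}\pi_k\pi_l(b_k+b_l)^2}{2\sum_k\pi_kb_k^2}.$$
The second factor is at most $2$, with equality when $b_1=b_2$. Since $1-p_2=(1+u^2)/2$, we obtain $\lambda_1=2u^2/(1+u^2)$.

**Value of $\gamma_1$.** A splitting is described by a random error probability $\xi$ with $\mathbb E[\xi\mid Z]=p$. Put $x_0=H_2(p)$ and $x=\mathbb EH_2(\xi)$. The ratio defining $\gamma_1$ is
$$\frac{H_2(p_2)-\mathbb EH_2(\xi*\xi')}{2(x_0-x)}.$$

Define $\varphi$ by $\varphi(H_2(q))=H_2(q*q)$ for $0\le q\le1/2$. Wyner and Ziv (1973) proved that $y\mapsto H_2(a*H_2^{-1}(y))$ is convex for each $a$. Neither $H_2(\xi)$ nor $H_2(\xi*\xi')$ changes when $\xi$ is replaced by $1-\xi$. Jensen's inequality in each variable therefore gives $\mathbb EH_2(\xi*\xi')\ge\varphi(x)$.

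With $y=1-2q$,
$$\varphi'(H_2(q))=2y\,\frac{\operatorname{artanh}(y^2)}{\operatorname{artanh}y}.$$
The fraction increases with $y$, because both of its terms vanish at $0$ and the ratio of their derivatives, $2y/(1+y^2)$, increases. Since $H_2(q)$ decreases with $y$, the function $\varphi$ is concave.

As $\varphi(0)=0$, we get $\varphi(x)\ge x\varphi(x_0)/x_0$. The ratio is thus at most $\varphi(x_0)/(2x_0)$, with equality when $\xi\in\{0,1\}$. Hence $\gamma_1=H_2(p_2)/(2H_2(p))$, which proves Theorem 3. ∎
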